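\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\grad}{\nabla}

\begin{document}

\title{Asynchrony begets the Cubic Newton Rate:\\ Plain Asynchronous SGD is Near-Optimal\\ on Non-Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When workers have exponential work times, the expected iterates of asynchronous stochastic gradient descent (SGD) follow a momentum recursion. We prove that this implicit momentum accelerates non-convex optimization. On objectives with Lipschitz gradient and Hessian, plain asynchronous SGD with $M$ workers and a constant step size, read out through a running average, reaches gradient norm $\eps$ in $\tilde O(\eps^{-3/2}(M+\sigma^2/\eps^2))$ updates, where $\sigma^2$ is the gradient variance. For every $M\le\sigma^2/\eps^2$ this is the optimal sample complexity $\eps^{-7/2}$, up to the square root of a logarithm. At $M=\sigma^2/\eps^2$ the wall-clock time is $\tilde O(\eps^{-3/2})$, the iteration count of the cubic-regularized Newton method. Synchronous first-order methods are polynomially slower, whatever their batch size and momentum. A lower bound shows that linear speedup ends at $\sigma^2/\eps^2$ workers for every zero-respecting algorithm. With a random perturbation of the updates, the rate extends to approximate local minima.
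\end{abstract}

\section{Introduction}

Asynchronous SGD lets every worker write its gradient as soon as it is ready \cite{hogwild}. Whether it beats synchronous training has long been debated \cite{chen}. Mitliagkas, Zhang, Hadjis and R\'e \cite{mzhr} showed that with $M$ memoryless workers its expected update is that of a momentum method with parameter $1-1/M$, with no convexity assumption. They proposed that asynchrony carries no statistical penalty until this \emph{implicit momentum} exceeds the best momentum for the problem, at some number of workers $M_0$. An identity for expected updates gives no convergence rate, so it was left open whether implicit momentum helps and what $M_0$ is.

Later guarantees treat staleness as an error. For $L$-smooth non-convex objectives they give $O(\eps^{-2}(M+\sigma^2/\eps^2))$ updates \cite{mishchenko,koloskova}, the same as mini-batch SGD. They use step sizes $O(1/(LM))$, and under constant delays larger steps are unstable \cite{giladi}. Methods that discard stale gradients are optimal for this class under fixed work times \cite{rennala,ringmaster}. Begunov and Tyurin \cite{begunov} show that synchronous SGD is nearly optimal as well in many regimes, some with exponential work times.

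A Lipschitz Hessian permits faster rates. Serial stochastic methods then need about $\eps^{-7/2}$ samples, using dispersive noise and restarts \cite{fang}, or normalized momentum with extrapolated queries \cite{cutkosky}. The cubic-regularized Newton method needs $\eps^{-3/2}$ iterations with exact Hessians \cite{cubic}. Sequential first-order methods need $\eps^{-7/4}$ iterations even with exact gradients \cite{carmon2,zhou}. For asynchronous SGD on this class, Wang, Shen and Zhao \cite{wang} prove second-order convergence with linear speedup for $\tilde O(T^{1/3})$ workers over $T$ updates.

We analyze the algorithm and the queuing model of \cite{mzhr} on this class. There is no explicit momentum, clipping, restart or time stamp. Our contributions are the following.
\begin{itemize}
\item We show that plain asynchronous SGD needs only $\tilde O(\eps^{-7/2})$ updates for every $M\le\sigma^2/\eps^2$. This is a linear speedup over the optimal serial rate with up to about $T^{4/7}$ workers.
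\item We show that its wall-clock time falls to $O(\eps^{-3/2})$, polynomially below the lower bound for synchronous methods. Up to logarithms, a perturbed version finds approximate local minima in the same time.
\item We identify the threshold proposed in \cite{mzhr} as $M_0\approx\sigma^2/\eps^2$. Beyond it no zero-respecting algorithm has a linear speedup.
\item We give a way to analyze SGD when its noise adds far more energy than its steps remove. It subtracts the response of each noise term under the Hessian at which that term arrived.
\end{itemize}

Several ingredients come from earlier work. An, Lu and Ying \cite{an} model asynchronous SGD by a Langevin equation. Pairing energy dissipation with iterate averaging is the method of \cite{lilin,okamura}. In particular, Okamura, Marumo and Takeda \cite{okamura} treat the heavy-ball differential equation, which after a change of time is the noiseless $M\to\infty$ limit of our system. Our task is to control the sampling and queuing noise. The proof uses a perturbed iterate \cite{mania} built by freezing coefficients, as in the classical parametrix method. The saddle-point argument adapts the coupling of \cite{jin}. The lower bound is a short adaptation of \cite{carmon1,arjevani}, in the spirit of \cite{rennala}.

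\section{Preliminaries}

We seek a point at which $f:\mathbb{R}^d\to\mathbb{R}$ has a small gradient, starting from $w_0=0$. A job draws a fresh sample $z$ and evaluates a stochastic gradient $g(w;z)$. We write $|\cdot|$ for the Euclidean and operator norms.

\begin{assumption}[Objective and noise]\label{ass:f}
\leavevmode
\begin{enumerate}
\item[(A1)] $\grad f$ is $L$-Lipschitz, $\grad^2f$ is $\rho$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\item[(A2)] For all $w$, the error $g(w;z)-\grad f(w)$ has mean zero, second moment at most $\sigma^2$, and norm at most $b$.
\end{enumerate}
\end{assumption}

The bound $b$ may be as large as $\sigma^2/\eps$. Our rates are stated in terms of
\[
K=\frac{\Delta\sqrt\rho}{\eps^{3/2}},\qquad B=\frac{\sigma^2}{\eps^2}.
\]
Here $K$ is the iteration count of cubic Newton, and $B$ is the number of samples needed to estimate one gradient to accuracy $\eps$. From now on $O$, $\Omega$ and $\lesssim$ hide absolute constants, except in Section~\ref{sec:sync}. ``Small $\eps$'' means below a threshold that depends only on the positive numbers $\Delta,L,\rho,\sigma$, and not on $M$ or $d$.

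\subsubsection{Asynchrony}
Each of $M$ workers reads the model, runs a job, writes $w\leftarrow w-\alpha g$, and reads again.

\begin{assumption}[Queuing model]\label{ass:q}
\leavevmode
\begin{enumerate}
\item[(A3)] Work times are exponential with mean $1$. They are independent of each other and of the samples.
\item[(A4)] Workers come online gradually: the first job of each worker is empty and writes $0$.
\end{enumerate}
\end{assumption}

Condition (A3) is the model of \cite{mzhr}, and (A4) starts the system with zero momentum. The worker $J_t$ that performs update $t$ is uniform and independent of the past. A run of $T$ updates takes expected time $T/M$.

Let $y_{j,t}$ be the model held by worker $j$ before update $t$, and let $g_{j,t}=\grad f(y_{j,t})$. Until the worker is online, set $y_{j,t}=0$ and $g_{j,t}=0$. The algorithm is
\begin{equation}\label{eq:alg}
w_{t+1}=w_t-\alpha(g_{J_t,t}+\zeta_t),\qquad y_{J_t,t+1}=w_{t+1},
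\end{equation}
where $\zeta_t$ is the sampling error. Let $\F_t$ contain the randomness of the updates before $t$. Given $\F_t$ and $J_t$, the error $\zeta_t$ has mean zero, second moment at most $\sigma^2$, and norm at most $b$.

\subsubsection{Output}
Without averaging, even serial SGD cannot beat $\eps^{-4}$ \cite{drori}. We average twice, with a window $n\ge M$:
\[
x_t=x_{t-1}+\tfrac1n(w_t-x_{t-1}),\quad
\hat w_t=\hat w_{t-1}+\tfrac1n(x_t-\hat w_{t-1}),
\]
where $x_0=\hat w_0=0$. The output is $\hat w_t$ for a uniformly random $t\in\{0,\dots,T-1\}$. The workers never see these averages.

\section{Asynchrony begets the cubic Newton rate}

Put $\mu=1-1/M$, $G_t=\frac1M\sum_jg_{j,t}$ and $\xi_t=g_{J_t,t}-G_t$. Then $G_0=0$, $\E[\xi_t|\F_t]=0$, and \eqref{eq:alg} gives
\begin{equation}\label{eq:mom}
\begin{aligned}
w_{t+1}&=w_t-\alpha(G_t+\xi_t+\zeta_t),\\
G_{t+1}&=\mu G_t+\tfrac1M\big(\grad f(w_{t+1})-\xi_t\big).
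\end{aligned}
\end{equation}
Taking expectations recovers the identity of \cite{mzhr}. Our first theorem controls the random process itself. Proofs are in the Appendix.

\begin{theorem}[Stationarity from implicit momentum]\label{thm:general}
There are absolute constants $c,C>0$ such that the following holds under Assumptions~\ref{ass:f} and~\ref{ass:q}. Let $n\ge M$, $T\ge\alpha n^2L$, and
\begin{gather}
(1+\alpha nL)^3\le cn,\label{eq:c1}\\
\rho\alpha^2n\big(\sigma\sqrt{n\log n}+b\log n\big)\le c.\label{eq:c2}
\end{gather}
Then
\[
\frac1T\sum_{t<T}\E|\grad f(\hat w_t)|
\le C\Big(\frac{\sigma}{\sqrt n}+\sqrt{\frac{\Delta}{\alpha T}}+\frac{\rho\alpha n^2\Delta}{T}\Big).
\]
\end{theorem}

The right-hand side does not involve $L$, and the conditions allow $\alpha\gg1/(LM)$. Choosing $\alpha$ and $n$ gives the main result.

\begin{theorem}[Cubic Newton rate]\label{thm:main}
Let Assumptions~\ref{ass:f} and~\ref{ass:q} hold, with $\eps$ small and $b\le\sigma^2/\eps$. For every $M\ge1$ there are $\alpha$ and $n$ for which the output has expected gradient norm at most $\eps$ after
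\[
T=O\big(K(M+B)\sqrt{\log B}\big)
\]
updates. If $M\ge B\log B$, then $T=O(KM)$ suffices, and the expected wall-clock time is $O(\Delta\sqrt\rho\,\eps^{-3/2})$.
\end{theorem}

For $M\le B$, the bound on the number of updates does not grow with $M$, although the updates may be dense. For $M\ge B\log B$ the step size has order $1/(M\sqrt{\rho\eps})$. This exceeds the stability limit for constant delays by a factor of order $L/\sqrt{\rho\eps}$.

\subsection{Where the Noise Goes}
Without noise, the energy $f(w_t)+\frac{\alpha M}{2}|G_t|^2$ falls by about $\alpha|G_t|^2$ per update. Sampling noise can add $L\alpha^2\sigma^2/2$. At our step size this is about $L/\sqrt{\rho\eps}$ times the decrease $\alpha\eps^2$ that we want to certify, so the direct energy argument fails.

The excess energy sits in small oscillations along directions of high curvature. We subtract them as follows. When a noise term arrives, we take its component in the high-curvature eigenspace of the current Hessian. We evolve that component forever under the linear dynamics of that same Hessian. The sum of these responses is the \emph{ripple} $\psi_t$.

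Each response decays, whatever saddle points the iterate meets later. The remainder $w_t-\psi_t$ obeys \eqref{eq:mom} with two changes. First, apart from rare steps, it receives sampling noise only along directions of low or negative curvature, where noise adds little energy. Second, it has a gradient error caused by the outdated Hessians. Summation by parts bounds this error by the size of the ripple times the speed of the iterate, and the dissipation absorbs it.

\subsection{Saddle Points}
Cubic Newton also avoids strict saddles. Asynchronous SGD does the same when its noise reaches every direction.

\begin{theorem}[Local minima]\label{thm:second}
In the setting of Theorem~\ref{thm:main}, suppose that $\E|g(w;z)-g(w';z)|^2\le L^2|w-w'|^2$ for all $w,w'$. Add to each $\zeta_t$ an independent vector that is uniform on the sphere of radius $\sigma$. Let $\iota=\log(d(M+B))$. There are $\alpha$, $n$ and $T=O(K(M+B)\iota)$ such that, with probability at least $3/4$, the output $\hat w$ satisfies
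\[
|\grad f(\hat w)|\le\eps,\qquad \grad^2f(\hat w)\succeq-O(\iota)\sqrt{\rho\eps}\,I.
\]
\end{theorem}

\section{The limits of asynchrony}

We now compare with other algorithms on the same $M$ workers. An algorithm may use time stamps and any form of momentum. It may discard gradients and leave workers idle, and it is not bound by (A4). As in \cite{mzhr,begunov}, it cannot interrupt a running job.

An algorithm is \emph{zero-respecting} if its queries and its output are supported on coordinates where some gradient received earlier was nonzero \cite{carmon1}. This covers every method that stays in the span of its gradients.

\begin{theorem}[Lower bound]\label{thm:lower}
For small $\eps$ there is an instance of Assumption~\ref{ass:f}, with $b=\sigma^2/\eps$, that has the following property under (A3). If a zero-respecting algorithm outputs at time $\tau\ge1$ a point with gradient norm at most $\eps$ with probability at least $1/2$, then
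\[
\tau=\Omega\Big(K\Big(\frac BM+\sqrt{\frac BM}\Big)\Big).
\]
\end{theorem}

For $M\le B$ this matches Theorem~\ref{thm:main} up to $\sqrt{\log B}$. In that range, momentum tuning and delay compensation can improve the worst case by at most that factor. For $M\gg B$, the total worker time $M\tau$ is at least of order $KB\sqrt{M/B}$, so linear speedup is lost.

The threshold $M_0$ of \cite{mzhr} is therefore $B$, up to a logarithm. At that point the implicit momentum is $1-\eps^2/\sigma^2$. This has the same scaling as the explicit momentum in the optimal serial method of \cite{cutkosky}, as the argument in \cite{mzhr} would predict.

\section{The importance of random work times}\label{sec:sync}

Fix $\Delta,L,\rho,\sigma$ and let $\eps\to0$. Carmon et al.\ \cite[Theorem~2 and its proof]{carmon2} construct an $f$ satisfying (A1) with two properties. If $w$ is supported on the first $i$ coordinates, then $\grad f(w)$ is supported on the first $i+1$. Moreover, $|\grad f(w)|>\eps$ whenever $w$ is supported on the first $N=\Omega(\eps^{-12/7})$ coordinates. With exact gradients, a zero-respecting method thus needs a chain of $N$ jobs, each launched after the previous one ends. This gives a separation.

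\begin{corollary}
With $M=\lceil B\rceil$ workers, plain asynchronous SGD takes expected time $O(\eps^{-3/2}\sqrt{\log(1/\eps)})$. For every $M$, the following zero-respecting methods need worst-case expected time $\Omega(\eps^{-12/7})$:
\begin{itemize}
\item any method that works in rounds and waits for all the jobs of each round, under (A3);
\item any method at all, if every work time equals $1$.
\end{itemize}
\end{corollary}

A deterministic mini-batch method with exact gradients queries one point per round. For such methods Zhou's lower bound \cite{zhou} raises the exponent to $7/4$, for every schedule of step sizes and momentum.

The second item locates the source of the gain. Replacing the work times by their mean destroys it. The speedup depends on the shape of the staleness distribution, which mixes a few very fresh gradients with many stale ones.

\section{Discussion and Future Work}

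In the model of \cite{mzhr}, implicit momentum is enough to make plain asynchronous SGD nearly optimal on smooth non-convex problems, over the whole range in which linear speedup is possible. The results are worst-case statements about this model, with a tuned step size and instantaneous writes. We report no experiments. Several questions remain.
\begin{itemize}
\item \textbf{Other work times.} Suppose the work time $W$ has a continuous distribution function $F(s)\ge1-e^{-s}$. A worker can then hold its result until time $-\log(1-F(W))$, which reproduces (A3) exactly. A fixed positive minimum work time rules out the $\eps^{-3/2}$ rate, by Section~\ref{sec:sync}. We do not know how the plain algorithm behaves between these cases.
\item \textbf{Noise tails.} The factor $\sqrt{\log B}$ comes from keeping the ripple uniformly small. We do not know whether it can be removed, or whether bounded variance alone suffices.
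\item \textbf{Self-tuning.} Our step size depends on $\rho$, $\sigma$ and $\eps$. A rule based on the observed distance $|w_t-x_t|$ might avoid this.
\end{itemize}

\onecolumn
\appendix[Proofs]

\subsection{The Linear Response}

For real $\lambda$, put $\nu=\alpha\lambda$ and define $h_0=1$, $\bar h_{-1}=0$ and, for $l\ge0$,
\begin{equation}\label{eq:h}
\bar h_l=\mu\bar h_{l-1}+h_l/M,\qquad h_{l+1}=h_l-\nu\bar h_l,\qquad d_l=h_l-\bar h_{l-1}.
\end{equation}
The pair $(h_l,\lambda\bar h_l)$ is the response of the noiseless system \eqref{eq:mom} to a unit displacement when $f(w)=\lambda w^2/2$. These quantities are polynomials in $\lambda$, so they can be evaluated at symmetric matrices.

\begin{lemma}\label{lem:h}
Let $|\nu|\le1$ and $n\ge M$.
\begin{enumerate}
\item[(a)] If $\nu\ge0$, then $|h_l|\le2\exp(-l\min\{\nu,1/M\}/4)$.
\item[(b)] If $\nu\ge0$, then $\sum_{l\ge0}d_l^2\le2M$.
\item[(c)] If $\nu<0$, there is $\theta>1$, increasing in $|\nu|$, with $\theta^l/3\le h_l\le2\theta^l$. If also $|\nu|\ge1/n$, then $\theta\ge1+1/(2n)$.
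\end{enumerate}
\end{lemma}

\begin{proof}
With $h_{-1}=1$ we have $h_{l+1}=(1+\mu-\nu/M)h_l-\mu h_{l-1}$. The characteristic roots satisfy $\theta_1\theta_2=\mu$ and $(1-\theta_1)(1-\theta_2)=\nu/M$.

(a) If $\nu=0$, then $h_l=1$. Let $\nu>0$. If the roots are real, then $\mu\le\theta_2\le\theta_1<1$, so $1-\theta_1\ge\nu$. With $x=l(1-\theta_1)$,
\[
0\le h_l=\theta_1^{l+1}+(1-\theta_1)\sum_{i=0}^l\theta_1^{l-i}\theta_2^i\le(1+x)e^{-x}\le2e^{-x/2}.
\]
Otherwise $M\ge2$, the roots are $\sqrt\mu e^{\pm i\omega}$, and
\[
h_l=\mu^{l/2}\Big(\cos l\omega+\frac{1-\nu}{2M\sqrt\mu}\,\frac{\sin l\omega}{\sin\omega}\Big).
\]
With $x=l/M$, this gives $|h_l|\le(1+x)e^{-x/2}\le2e^{-x/4}$.

(b) We have $\bar h_{l+1}=\bar h_l+d_{l+1}/M$ and $d_{l+1}=\mu d_l-\nu\bar h_l$. Hence
\[
\frac{\nu M}2(\bar h_{l+1}^2-\bar h_l^2)=(\mu d_l-d_{l+1})d_{l+1}+\frac{\nu d_{l+1}^2}{2M}\le\frac\mu2(d_l^2-d_{l+1}^2)-\frac{d_{l+1}^2}{2M}.
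\]
Summing, with $d_0=1$ and $\bar h_0=1/M$, gives $\sum_{l\ge1}d_l^2\le M\mu+\nu\le M$.

(c) Now $0\le\theta_2\le\mu<1<\theta_1=:\theta$. The sum of the roots increases with $|\nu|$ and their product is fixed, so $\theta$ increases. From $1-\theta_2\ge1/M$ we get $\theta-1\le|\nu|\le1$. We have $h_l=q\theta^{l+1}+(1-q)\theta_2^{l+1}$ with $q=(1-\theta_2)/(\theta-\theta_2)$. Since $1-\theta_2\ge1-1/\theta\ge(\theta-1)/2$, we have $1/3\le q\le1$, which gives the bounds on $h_l$. Finally, with $x=\theta-1$ we have $1-\theta_2\le x+1/M$. So $x(x+1/M)\ge|\nu|/M\ge1/(nM)$, which forces $x\ge1/(2n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Put
\[
k=\alpha n,\qquad\Lambda=1+kL,\qquad a=\alpha\big(\sigma\sqrt{n\log n}+b\log n\big).
\]
Conditions \eqref{eq:c1} and \eqref{eq:c2} say that $\Lambda^3\le cn$ and $\rho ka\le c$. In particular $n\ge1/c$ is large and $\alpha L\le\Lambda/n\le c$. The constants hidden below do not depend on $c$, once it is small. Each iterate is a bounded random variable, so all expectations are finite.

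\emph{Step 0: Filters.} Extend all sequences by zero to $t<0$, and set
\[
\|X\|^2=\frac1{T+1}\sum_{t=0}^T\E|X_t|^2 .
\]
Let $(SX)_t=X_{t-1}$ and $\partial=I-S$. For $m\ge1$ define
\[
(A_mX)_t=\frac1m\sum_{s\le t}\Big(1-\frac1m\Big)^{t-s}X_s,\qquad D_m=I-SA_m=mA_m\partial .
\]
These causal filters commute. By Young's inequality, $S$ and $A_m$ have norm at most $1$, and $D_m$ has norm at most $2$. If $X$ is a martingale difference sequence, then $\|A_mX\|\le\|X\|/\sqrt m$.

We have $x=A_nw$ and $\hat w=A_n^2w$. Put $v=D_nw$. Then $x_t-x_{t-1}=v_t/n$ and $|w_t-x_t|\le|v_t|$.

\emph{Step 1: The ripple.} Let $H_s=\grad^2f(x_s)$. We define $\F_s$-measurable projections $P_s$ recursively. Given $P_r$ for $r<s$, set
\[
\psi_{t,s}=-\alpha\sum_{r<s}h_{t-1-r}(H_r)P_r\zeta_r\quad(t\ge s),\qquad Q_s=\sup_{t\ge s}e^{(t-s)/(8n)}|\psi_{t,s}|.
\]
Both are $\F_s$-measurable. If $Q_s\le7a$, let $P_s$ be the spectral projection of $H_s$ onto the eigenvalues in $[1/k,\infty)$. Otherwise let $P_s=0$. The ripple and its momentum are
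\[
\psi_t=\psi_{t,t},\qquad\Psi_t=-\alpha\sum_{r<t}H_r\bar h_{t-1-r}(H_r)P_r\zeta_r .
\]

Lemma~\ref{lem:h}(a) gives $|h_l(H_r)P_r|\le2e^{-l/(4n)}$. Therefore $Q_{s+1}\le Q_s+2\alpha b\,\mathbf 1\{Q_s\le7a\}$. Since $Q_0=0$ and $\alpha b\le a$, it follows that, surely,
\begin{equation}\label{eq:sure}
|\psi_{t,s}|\le9a\,e^{-(t-s)/(8n)}\qquad\text{for all }t\ge s.
\end{equation}

We next show that the cutoff is rarely active. We use the following consequence of \cite[Theorem~3.4]{pinelis}. Consider a Euclidean martingale started at $0$, with increments bounded by $b'$ and conditional second moments summing to at most $V$. Its norm exceeds $\sqrt{2Vy}+b'y$ with probability at most $2e^{-y}$.

With $l=t-s$, this applies to $\psi_{t,s}$ with $b'=2\alpha be^{-l/(4n)}$ and $V=12\alpha^2\sigma^2ne^{-l/(2n)}$. Take $y=2e^{l/(8n)}\log n\ge2\log n+l/(8n)$. Then $\sqrt{2Vy}+b'y\le7ae^{-l/(8n)}$, and a union bound over $l$ gives
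\begin{equation}\label{eq:rare}
\Prob(Q_s>7a)\le2n^{-2}\sum_{l\ge0}e^{-l/(8n)}\le18/n .
\end{equation}

The variance bound with $l=0$ controls $\|\psi\|$. Also $(D_M\psi)_t=-\alpha\sum_{r<t}d_{t-1-r}(H_r)P_r\zeta_r$, and the terms of this sum are orthogonal. Sum their second moments over $t$ with $r$ fixed, and apply Lemma~\ref{lem:h}(b) in an eigenbasis of $H_r$. We obtain
\begin{equation}\label{eq:psi}
\|\psi\|^2\le12\alpha^2\sigma^2n,\qquad\|D_M\psi\|^2\le2\alpha^2\sigma^2M .
\end{equation}

\emph{Step 2: Subtracting the ripple.} By \eqref{eq:h}, $\psi_{t+1}=\psi_t-\alpha\Psi_t-\alpha P_t\zeta_t$. By \eqref{eq:h} and summation by parts,
\[
M(\Psi_t-\mu\Psi_{t-1})=\sum_{r<t}H_r(\psi_{t,r+1}-\psi_{t,r})=H_t\psi_t-\sum_{s=1}^t(H_s-H_{s-1})\psi_{t,s}.
\]
Put $u=w-\psi$, $U=G-\Psi$ and $\zeta'_t=(I-P_t)\zeta_t$. Then $u_0=U_0=0$, and \eqref{eq:mom} becomes
\begin{align}
u_{t+1}&=u_t-\alpha(U_t+\xi_t+\zeta_t'),\label{eq:u}\\
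M(U_t-\mu U_{t-1})&=\grad f(u_t)+e_t-\xi_{t-1}\qquad(t\ge1),\label{eq:U}
\end{align}
where
\[
e_t=\grad f(w_t)-\grad f(u_t)-H_t\psi_t+\sum_{s=1}^t(H_s-H_{s-1})\psi_{t,s}.
\]
The first three terms together have norm at most $\rho|\psi_t|(|v_t|+|\psi_t|)$. Also $|H_s-H_{s-1}|\le\rho|v_s|/n$. So \eqref{eq:sure} and Young's inequality give
\begin{equation}\label{eq:e}
\|e\|\lesssim\rho a\,(\|v\|+\|\psi\|).
\end{equation}

\emph{Step 3: The queuing noise.} By \eqref{eq:u}, $D_mu=-\alpha mA_mS(U+\xi+\zeta')$. Together with \eqref{eq:psi}, this gives
\begin{equation}\label{eq:Dw}
\|D_mw\|\le\alpha m\|U\|+\alpha\sqrt m\,(\|\xi\|+8\sigma)\qquad\text{for }m\in\{M,n\}.
\end{equation}

Let $\tilde x=A_Mw$, $\tilde v=D_Mw$ and $V_t=\frac1M\sum_j|y_{j,t}-\tilde x_t|^2$, so that $V_0=0$. In update $t$ the center $\tilde x$ moves by $\tilde v_{t+1}/M$, and the new copy lies at distance $\mu|\tilde v_{t+1}|$ from the new center. For the other copies use $|y-y'|^2\le(1+\frac1{2M})|y|^2+(1+2M)|y'|^2$. Then
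\[
MV_{t+1}\le\Big(1+\frac1{2M}\Big)\sum_{j\ne J_t}|y_{j,t}-\tilde x_t|^2+3|\tilde v_{t+1}|^2 .
\]
Hence $\E V_{t+1}\le(1-\frac1{2M})\E V_t+\frac3M\E|\tilde v_{t+1}|^2$. The time average of $\E V_t$ is therefore at most $6\|\tilde v\|^2$.

We have $\E[|\xi_t|^2|\F_t]\le\frac1M\sum_j|g_{j,t}-\grad f(\tilde x_t)|^2$. A worker is offline at step $t$ with probability $\mu^t$, and $|\grad f(0)|^2\le2L\Delta$. Thus
\[
\E|\xi_t|^2\le2L^2\E V_t+4L\Delta\mu^t,\qquad\text{so}\qquad\|\xi\|^2\le12L^2\|D_Mw\|^2+4L\Delta M/T .
\]
Define
\[
Y=\|U\|+\frac\sigma{\sqrt n}+\sqrt{\frac\Delta{\alpha T}} .
\]
Insert \eqref{eq:Dw} with $m=M$. Since $\alpha L\sqrt M\le\Lambda/\sqrt n\le\sqrt c$, the resulting multiple of $\|\xi\|$ is absorbed by the left side. What remains is $\|\xi\|\lesssim\Lambda\sqrt{M/n}\,Y$. Using $\Lambda^3\le cn$, then \eqref{eq:psi} and \eqref{eq:Dw}, and then \eqref{eq:e}, we get
\begin{equation}\label{eq:all}
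\Big(\frac1M+\alpha L\Big)\|\xi\|^2\lesssim cY^2,\qquad\|v\|+\|\psi\|\lesssim kY,\qquad\|e\|\lesssim cY .
\end{equation}

\emph{Step 4: Dissipation.} Take the inner product of \eqref{eq:U} with $U_t$, and use
\[
M\langle U_t-\mu U_{t-1},U_t\rangle\ge|U_t|^2+\frac{M\mu}2\big(|U_t|^2-|U_{t-1}|^2\big).
\]
The last term telescopes to a nonnegative quantity, because $U_0=0$.

It remains to bound $\E\langle\xi_{t-1},U_t\rangle$. Given $\F_{t-1}$, the vector $\Psi_t$ is affine in $\zeta_{t-1}$, so $\E\langle\xi_{t-1},\Psi_t\rangle=0$. For $G_t$, use \eqref{eq:mom} and compare $\grad f(w_t)$ with the $\F_{t-1}$-measurable vector $\grad f(w_{t-1}-\alpha G_{t-1})$. This gives
\[
|\E\langle\xi_{t-1},U_t\rangle|\le\frac1M\E\big[|\xi_{t-1}|^2+\alpha L|\xi_{t-1}||\xi_{t-1}+\zeta_{t-1}|\big]\lesssim\frac{\E|\xi_{t-1}|^2}M+\alpha^2L^2\sigma^2 .
\]
Here $\alpha^2L^2\sigma^2\le c\sigma^2/n$. With \eqref{eq:all}, we conclude that
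\begin{equation}\label{eq:diss}
\frac1{T+1}\sum_{t=0}^T\E\langle\grad f(u_t),U_t\rangle\ge\|U\|^2-O(c)Y^2 .
\end{equation}

\emph{Step 5: Descent.} Let $u_t'=u_t-\alpha(U_t+\xi_t)$. By smoothness,
\[
\E f(u_t')\le\E f(u_t)-\alpha\E\langle\grad f(u_t),U_t\rangle+\frac{L\alpha^2}2\E\big(|U_t|^2+|\xi_t|^2\big).
\]
If $Q_t\le7a$, then $\langle\zeta_t',H_t\zeta_t'\rangle\le|\zeta_t|^2/k$. A second-order expansion at $u_t'$ therefore gives
\[
\E[f(u_{t+1})|\F_t,J_t]\le f(u_t')+\frac{\alpha^2\sigma^2}2\Big(\frac1k+L\mathbf 1\{Q_t>7a\}+\rho|u_t'-x_t|+\rho\alpha b\Big).
\]
We have $|u_t'-x_t|\le|v_t|+|\psi_t|+\alpha|U_t|+\alpha|\xi_t|$. By \eqref{eq:all}, its expected time average is $O(kY)$. By \eqref{eq:rare}, the expected time average of the noise term above, divided by $\alpha$, is at most
\[
\frac{\sigma^2}{2n}\Big(1+\frac{18kL}n+O(\rho k^2Y)+\rho k\alpha b\Big)\lesssim\frac{\sigma^2}n+cY^2 .
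\]
The last step uses $\rho k\alpha b\le c$ and $\rho k^2\sigma/\sqrt n\le c$, which follow from \eqref{eq:c2}.

Sum over $t\le T$, and use $f(u_{T+1})\ge f(0)-\Delta$ together with \eqref{eq:all} and \eqref{eq:diss}. The result is
\[
\|U\|^2\le\frac\Delta{\alpha T}+O\Big(\frac{\sigma^2}n\Big)+O(c)Y^2 .
\]
For a small enough absolute constant $c$, this yields
\begin{equation}\label{eq:Y}
Y^2\lesssim\frac{\sigma^2}n+\frac\Delta{\alpha T}.
\end{equation}

\emph{Step 6: The output.} Write $A=A_n$ and $D=D_n$. Let $\phi_t=\grad f(w_t)$ for $t\ge1$ and $\phi_t=0$ otherwise. Equations \eqref{eq:mom} read
\[
\phi=M\partial G+S(G+\xi),\qquad\alpha SG=-\partial w-\alpha S(\xi+\zeta).
\]
Eliminating $G$ and using $A\partial=D/n$, we find
\[
\alpha SA^2\phi=-\frac M{n^2}Dv-\frac{\alpha M}nDAS(\xi+\zeta)-\frac1nSAv-\alpha S^2A^2\zeta .
\]
Since $M\le n$, it follows that
\[
\|SA^2\phi\|\le\frac{3\|v\|}k+\frac{2\|\xi\|+3\sigma}{\sqrt n}\lesssim Y .
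\]

The filter $A^2$ has probability weights $\omega_l$ with mean $2(n-1)$, and $\hat w_t=\sum_{l\ge0}\omega_lw_{t-l}$. Expand the gradient around $\hat w_t$. The linear terms cancel, so
\[
\Big|\grad f(\hat w_t)-(A^2\phi)_t-\grad f(0)\sum_{l\ge t}\omega_l\Big|\le\frac\rho2\sum_{l\ge0}\omega_l|w_{t-l}-\hat w_t|^2 .
\]
For a sequence $X$, put $\mathcal V[X]=A|X|^2-|AX|^2$. It satisfies $\mathcal V[X]_t=(1-\frac1n)\big(\mathcal V[X]_{t-1}+\frac1n|(DX)_t|^2\big)$, so $\mathcal V[X]\le A|DX|^2$. The sum on the right above is the value at $t$ of
\[
A\mathcal V[w]+\mathcal V[Aw]\le A^2|v|^2+A|Av|^2 .
\]
Its expected time average is at most $2\|v\|^2\lesssim k^2Y^2$. Finally, $\sum_{t\ge0}\sum_{l\ge t}\omega_l\le2n$. Therefore
\[
\frac1T\sum_{t<T}\E|\grad f(\hat w_t)|\lesssim Y+\rho k^2Y^2+\frac{n\sqrt{L\Delta}}T .
\]
The last term is at most $\sqrt{\Delta/(\alpha T)}$, because $T\ge\alpha n^2L$. Now use \eqref{eq:Y} and $\rho k^2\sigma/\sqrt n\le c$.
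\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We may assume $c\le1\le C$. Take
\[
n=\max\{M,\lceil9C^2B\rceil\},\qquad y=1+\frac{B\log n}n,\qquad k=\alpha n=\sqrt{\frac c{2\rho\eps y}},\qquad T=\Big\lceil\frac{9C^2\Delta}{\alpha\eps^2}\Big\rceil .
\]
Since $b\le B\eps$, we have $\sigma\sqrt{(\log n)/n}+b(\log n)/n\le2\eps y$. This gives \eqref{eq:c2}. Condition \eqref{eq:c1} holds once $(1+L/\sqrt{\rho\eps})^3\le cB$. The condition $T\ge\alpha n^2L$ holds once $\eps\le\rho\Delta/L$. Both are true for small $\eps$.

Each of the three terms in Theorem~\ref{thm:general} now contributes at most $\eps/3$, and $T=O(Kn\sqrt y)$. We always have $y=O(\log B)$, and $y=O(1)$ when $M\ge B\log B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:second}}

\begin{proof}
The proof of Theorem~\ref{thm:general} uses only the conditional mean, variance and bound of $\zeta_t$. It therefore applies to the perturbed algorithm with $(\sigma,b)$ replaced by $(2\sigma,2\sigma^2/\eps)$. For a large absolute constant $C_1$ and a small one $c_1$, take
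\[
n=\max\{M,\lceil C_1B\rceil\},\quad k=\alpha n=\frac{c_1}{\iota\sqrt{\rho\eps}},\quad T=\Big\lceil\frac{C_1\Delta}{\alpha\eps^2}\Big\rceil,\quad m=\lceil20n\iota\rceil,\quad R=\frac1{400\rho\alpha m}.
\]
For small $\eps$ we have $\log n\le2\iota$, $m<T$ and $\alpha L\sqrt m\le1/800$, and the hypotheses of Theorem~\ref{thm:general} hold. Thus $a\lesssim k\iota\eps$, and $Y\lesssim\eps$ for both horizons $T$ and $2T$. The output has expected gradient norm at most $\eps/8$, so its gradient norm exceeds $\eps$ with probability at most $1/8$.

Let $\mathcal E_t$ be the event that $|w_{t+s}-w_t|>R$ for some $0\le s\le m+1$.

\emph{Exits are rare.} Write $w=u+\psi$. By \eqref{eq:sure}, \eqref{eq:u} and Doob's inequality, with norms taken over the horizon $2T$,
\[
\frac1T\sum_{t<T}\E\max_{s\le m+1}|w_{t+s}-w_t|\lesssim a+\alpha m\|U\|+\alpha\sqrt m\,(\|\xi\|+\sigma)\lesssim k\iota\eps .
\]
So the time average of $\Prob(\mathcal E_t)$ is $O(\rho k^2\iota^2\eps)=O(c_1^2)$.

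\emph{Saddles force exits.} Condition on $\F_t$. Suppose that $H=\grad^2f(w_t)$ has least eigenvalue $-\gamma\le-1/k$, with unit eigenvector $q$. We claim that $\Prob(\mathcal E_t|\F_t)\ge0.4$.

Couple $w$ with a run $w'$ that uses the same workers, samples and perturbations, except that the perturbation at step $t$ is reflected in $q^\perp$. The two runs have the same conditional law. Put $\delta_l=w_{t+1+l}-w'_{t+1+l}$. Then $\delta_0$ is parallel to $q$. A coordinate of a uniform unit vector has magnitude at least $1/(10\sqrt d)$ with probability at least $0.9$. With that probability, $|\delta_0|\ge\alpha\sigma/(5\sqrt d)$. Condition further on $\F_{t+1}$, and assume this bound.

Let $\theta$ be given by Lemma~\ref{lem:h}(c) for $\lambda=-\gamma$. By parts (a) and (c),
\[
|h_l(H)|\le2\theta^l,\qquad|\bar h_l(H)|\le2\theta^l,\qquad|h_l(H)\delta_0|\ge\theta^l|\delta_0|/3 .
\]
Let $\tilde\xi_i$ and $\tilde\zeta_i$ be the differences of the two runs' noise terms at step $t+1+i$. Let $r_i=\grad f(w_{t+1+i})-\grad f(w'_{t+1+i})-H\delta_i$. Subtracting the two copies of \eqref{eq:mom} and solving the linear recursion gives
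\begin{equation}\label{eq:delta}
\delta_l=h_l(H)\delta_0-\alpha\sum_{i<l}\Big(h_{l-1-i}(H)(\tilde\xi_i+\tilde\zeta_i)-\bar h_{l-2-i}(H)\tilde\xi_i+\bar h_{l-1-i}(H)r_i\Big).
\end{equation}

Let $l^*$ be the first $l$ for which $w_{t+1+l}$ or $w'_{t+1+l}$ is farther than $R$ from $w_t$. Let $Z_l$ be the second term of \eqref{eq:delta}, with summand $i$ multiplied by $\mathbf 1\{i<l^*\}$. Define
\[
\Theta^2=\max_{l\le m}\theta^{-2l}\,\E\big[|\delta_l|^2\mathbf 1\{l<l^*\}\big].
\]
For $i<l^*$ we have $|r_i|\le\rho R|\delta_i|$. Both $\tilde\xi_i$ and $\tilde\xi_i+\tilde\zeta_i$ are martingale differences. Their conditional second moments are at most $L^2$ times the mean squared difference between the workers' copies in the two runs. A copy made at index $i'$ survives until index $i$ with probability $\mu^{i-i'}$, independently of the past. So on $\{i<l^*\}$ these second moments are at most
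\[
\frac{L^2}M\sum_{i'\le i}\mu^{i-i'}\theta^{2i'}\Theta^2\le L^2\theta^{2i}\Theta^2 .
\]
For $l\le m$ it follows that
\[
\theta^{-l}\big(\E|Z_l|^2\big)^{1/2}\le\big(4\alpha L\sqrt m+2\alpha\rho Rm\big)\Theta\le\Theta/100 .
\]
On $\{l<l^*\}$ we have $\delta_l=h_l(H)\delta_0+Z_l$. Hence $\Theta\le2|\delta_0|+\Theta/100$, and so $\Theta\le2.1|\delta_0|$. By Chebyshev's inequality, $|Z_m|\le\theta^m|\delta_0|/6$ with probability at least $0.98$. On that event, $l^*>m$ would imply
\[
2R\ge|\delta_m|\ge\frac{\theta^m\alpha\sigma}{30\sqrt d}.
\]
This is impossible for small $\eps$, because $\theta^m\ge e^{8\iota}$ while $R/(\alpha\sigma)\le n\iota$. So one of the two runs exits with probability at least $0.88$. The claim follows by symmetry.

\emph{Conclusion.} For a uniformly random $t<T$, the two parts show that $\grad^2f(w_t)\succeq-I/k$ except with probability $O(c_1^2)$. Also $\|w-\hat w\|\le2\|v\|\lesssim k\eps$. So $\rho|w_t-\hat w_t|\le1/k$ except with probability $O(c_1^2)$. For small $c_1$, we get $\grad^2f(\hat w_t)\succeq-2I/k$ with probability at least $7/8$. A union bound with the gradient estimate finishes the proof.
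\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $\mathrm{prog}_r(x)$ be the largest $i$ with $|x_i|>r$, or $0$ if there is none. By \cite[Lemmas~2 and~3]{carmon1} and \cite[Lemma~2]{arjevani}, for each $N$ there is $F_N:\mathbb{R}^N\to\mathbb{R}$ with the following properties.
\begin{itemize}
\item $F_N(0)-\inf F_N\le12N$.
\item Its gradient and Hessian are Lipschitz with absolute constants $\ell_1$ and $\ell_2$.
\item Every partial derivative has magnitude at most $23$.
\item $\mathrm{prog}_0(\grad F_N(x))\le\mathrm{prog}_{1/2}(x)+1$.
\item $|\grad F_N(x)|>1$ whenever $x_N=0$.
\end{itemize}
Set $s=\sqrt{2\ell_2\eps/\rho}$, $N=\lfloor\Delta/(24\eps s)\rfloor$ and $f(w)=2\eps sF_N(w/s)$. For small $\eps$, condition (A1) holds, $N=\Omega(K)$, and $p=46^2/B\le1$.

Let $z$ be Bernoulli with mean $p$. Obtain $g(w;z)$ from $\grad f(w)$ by multiplying coordinate $\mathrm{prog}_{1/2}(w/s)+1$, if it exists, by $z/p$. The error has mean zero, second moment at most $(46\eps)^2/p=\sigma^2$, and norm at most $46\eps/p\le\sigma^2/\eps$.

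Suppose that a job is launched when all received gradients are supported on the first $i$ coordinates. Its result is supported on the first $i+1$ coordinates, and on the first $i$ if $z=0$. An output with gradient norm at most $\eps$ has a nonzero last coordinate. Success by time $\tau$ therefore requires $N$ jobs with $z=1$ that run one after another. At least $N/2$ of them last at most $2\tau/N$.

Jobs finish at rate at most $M$, so the expected number launched by time $\tau$ is at most $M(1+\tau)\le2M\tau$. The sample and the work time of a job are independent of the history at its launch. Thus each job has $z=1$ and lasts at most $2\tau/N$ with conditional probability at most $p\min\{1,2\tau/N\}$. Markov's inequality gives
\[
\frac12\le\frac{4Mp\tau}N\min\Big\{1,\frac{2\tau}N\Big\}.
\]
Hence $\tau\ge N/(8Mp)$ and $\tau\ge N/(4\sqrt{Mp})$, which is the statement.
\end{proof}

\end{document}
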